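\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\CLoss}{\overline{\mathcal{L}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\poly}{poly}

\title{On the Hardness of Agnostically Learning Tree-Structured Probabilistic Circuits by DAGs of Subexponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many structure learners for probabilistic circuits (PCs) build a tree, and some then compress the tree into a directed acyclic graph (DAG). Yin and Zhao showed that trees need to be at most quasi-polynomially larger than DAGs. We show that the gap between the circuits that exist and the circuits that can be found is far greater. Our results concern smooth and decomposable PCs with non-negative weights, in the agnostic setting, where the data need not come from a small PC. For every $\eta>0$ there is a $\delta>0$ such that, given a sampler for a distribution on $n$ bits, the following two cases are NP-hard to distinguish: some deterministic tree of constant depth and size $n^{1+\eta}$ has log-loss at most $\eta$ bits per variable, or every DAG of size $2^{n^\delta}$ has log-loss at least $1-\eta$. The uniform distribution has log-loss $1$. Thus, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time structure learner is guaranteed to beat it by a constant, even when a small tree has almost no loss. The same holds for quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms. We also prove that it is NP-hard, under randomized reductions, to compress a given tree $T$ into a DAG of size $|T|^{1-\eta}$ and loss below $1-\eta$, even when a tree of size $|T|^{\eta}$ has loss at most $\eta$.
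\end{abstract}

\section{Introduction}
Probabilistic circuits (PCs), or sum-product networks~\cite{poon,choi}, are density models in which every marginal can be computed exactly in one pass over a graph. The graph is often learned from data. The standard approach, LearnSPN~\cite{gens}, alternately clusters the instances and splits the variables, and it returns a tree. Because this tree can be very large, later methods shrink learned circuits by merging sub-circuits into a directed acyclic graph (DAG)~\cite{rahman} or by pruning~\cite{dang}. The result is commonly judged by its log-loss in bits per variable.

Yin and Zhao~\cite{yinzhao} asked how much these methods lose by building trees. They proved that a DAG-structured PC of size $\poly(n)$ on $n$ variables has an equivalent tree of size $n^{O(\log n)}$, and they suggested that such results could inform the design of structure learners. Their theorem says that a learner with a quasi-polynomial budget gives up no expressive power by using trees. Statistics is not an obstacle either, since polynomially many samples suffice to learn a small PC~\cite{adenali,leland26}. What remains is computation. \emph{If a small circuit fits the data well, can one find a circuit that fits nearly as well, perhaps of much larger size? And if a large tree can be compressed, can one find a compression?}

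\subsection{Our Contributions}
We answer both questions negatively for arbitrary data, under standard worst-case assumptions. All PCs in this paper are smooth and decomposable and have non-negative weights. The \emph{loss} of a PC is its expected log-loss divided by $n$, so the uniform distribution has loss $1$.

\paragraph{Hardness of Learning}
Section~\ref{sec:learning} proves the following.

\begin{theorem}[Informal]\label{inf1}
For every $\eta>0$ there is a $\delta>0$ such that, given a sampler for a distribution on $\{0,1\}^n$, it is NP-hard to distinguish between these cases:
\begin{itemize}
\item some deterministic tree PC of constant depth and size $n^{1+\eta}$ has loss at most $\eta$;
\item every DAG-structured PC of size at most $2^{n^\delta}$ has loss at least $1-\eta$.
\end{itemize}
\end{theorem}

The gap in loss covers almost the whole interval $[0,1]$, and at the same time the gap in size runs from nearly linear to $2^{n^\delta}$. Unless $\mathsf{NP}=\mathsf{RP}$, a polynomial-time learner can therefore guarantee no constant-factor approximation of the best loss, no additive error bounded away from $1$, and no constant fraction of the best improvement over the uniform distribution. The quasi-polynomial budget suggested by~\cite{yinzhao} does not help. Unless NP has randomized quasi-polynomial algorithms, the conclusion holds for such learners even with $\eta=2^{-\Omega((\log n)^{1/3})}$ and trees of size $n^2$.

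The difficulty lies entirely in finding a tractable structure. The probabilities of our distributions can be evaluated in polynomial time, and the learner may be given the evaluator. The good tree is deterministic, so its maximum-likelihood weights have a closed form. The distribution is within KL divergence $\eta n$ of that tree, but it is not equal to it. We make no claim about data generated exactly by a small PC.

The proof starts from a small constant gap for cutting a graph into small parts. We then send many \emph{tokens} through $r$ successive copies of the graph, with a separate random hash function at each vertex of each copy. Tokens that end at the same place receive equal bits. A circuit can exploit these equalities only for tokens that it has kept in a common scope. It cannot remember many hash functions at once, so it has to divide the vertices of each copy into small parts before it can follow the tokens to the next copy. The graph problem is thus solved $r$ times in sequence, and the small gap becomes a factor of $2^{\Omega(r)}$ in the fraction of tokens that stay together. We choose the number of tokens so that a typical token keeps many equal companions in one case and none in the other.

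\paragraph{Hardness of Compression}
Section~\ref{sec:compression} turns to methods that use a tree as an intermediate step.

\begin{theorem}[Informal]
For every $\eta>0$, given a tree PC $T$, it is NP-hard under randomized reductions to distinguish between these cases, where the loss is measured on the distribution of $T$:
\begin{itemize}
\item some tree PC of size at most $|T|^{\eta}$ has loss at most $\eta$;
\item every DAG-structured PC of size at most $|T|^{1-\eta}$ has loss at least $1-\eta$.
\end{itemize}
\end{theorem}

Keeping $T$ and returning the uniform distribution are the two trivial ways to respond, and in the worst case neither can be improved substantially. Our tree $T$ is the empirical distribution of a data set. The theorem therefore also applies to maximizing the training likelihood under a size budget.

\subsection{More Related Work}
Maximum-likelihood structure learning is NP-hard for polytrees, even within some constant factor~\cite{dasgupta}, and for Markov networks of bounded treewidth~\cite{srebro}. Those results require the output to lie in the class that it is compared with. For each fixed treewidth, a constant fraction of the best improvement over the independent model can be achieved~\cite{karger}. Theorem~\ref{inf1} rules out an analogue for PCs.

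The closest result on PCs is by Leland and Choi~\cite{leland25}, who show that it is NP-hard to approximate a succinctly specified distribution by a model with tractable marginals; see also~\cite{li}. Their theorem covers every such model class. However, it concerns a small constant \emph{total} divergence, and its distribution is defined by the satisfying assignments of a formula, so that sampling from it is already hard. Kearns et al.~\cite{kearns} derive hardness of learning probabilistic automata from the noisy parity assumption. Only one bit of their distribution is hard to predict. We know of no earlier NP-hardness result for PCs with a constant gap per variable against outputs of superpolynomial size. Unconditional lower bounds for approximation by decomposable circuits appear in~\cite{martens,decolnet}.

Our reduction has the same overall form as the hardness of automating resolution~\cite{atserias}: satisfiable formulas give small objects, and unsatisfiable formulas give an unconditional lower bound. We use several known tools, namely Petrank's gap theorem~\cite{petrank}, expander walks~\cite{afwz,hlw}, and the calculation behind the leftover hash lemma~\cite{ill}. Lemma~\ref{lem:sampler} is a probabilistic form of the quasi-polynomial simulation of decomposable circuits by read-once branching programs~\cite{beame}. The routing is inspired by pointer chasing~\cite{nw}, and the use of hashing against a small memory goes back to~\cite{nz}.

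\section{Preliminaries}

\paragraph{Notation}
Logarithms have base two, and $[b]=\{1,\dots,b\}$. Graphs may have loops and parallel edges. Every edge consists of two half-edges, so a loop adds two to the degree of its vertex.

\paragraph{Complexity Classes}
Quasi-polynomial means $2^{(\log n)^{O(1)}}$. Randomized algorithms and reductions may err with probability $1/3$. We use the standard fact that $\mathsf{NP}\subseteq\mathsf{BPP}$ implies $\mathsf{NP}=\mathsf{RP}$.

\paragraph{Probabilistic Circuits}
A PC $\Phi$ is a rooted DAG of sum nodes, product nodes, and leaves of the form $[X_i=0]$ or $[X_i=1]$. The edges below a sum node carry non-negative weights that add up to one. The \emph{scope} of a node is the set of variables below it, and the scope of the root contains all $n$ variables. We always require the children of a sum node to have equal scopes (\emph{smoothness}) and the children of a product node to have disjoint scopes (\emph{decomposability}). The root then computes a probability mass function $\Phi(x)$.

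The size $|\Phi|$ counts nodes and edges. In a \emph{tree PC}, no node has two parents. A PC is \emph{deterministic} if the children of each sum node have disjoint supports. Algorithms write weights as rational numbers, but our size lower bounds allow real weights.

\begin{definition}[Loss]
For a distribution $P$ on $\{0,1\}^n$, the loss and the clipped loss of $\Phi$ are
\[
\Loss_P(\Phi)=\frac1n\,\E_{X\sim P}\big[-\log\Phi(X)\big],\qquad
\CLoss_P(\Phi)=\frac1n\,\E_{X\sim P}\min\{n,-\log\Phi(X)\}.
\]
\end{definition}
We have $\CLoss_P\le\Loss_P$ and $n\Loss_P(\Phi)=H(P)+\mathrm{KL}(P\|\Phi)$. The clipped loss is the mean of a quantity in $[0,1]$, so it can be estimated from samples.

\paragraph{Sequential Sampling}
The lower bound in Section~\ref{sec:learning} uses only the following property of PCs, which is proved in Appendix~\ref{app:sampler}.

\begin{lemma}\label{lem:sampler}
Let $\Phi$ be a PC of size $S$, and let $V$ be a set of $M$ of its variables. There are a set $\Sigma$ of at most $(S+1)^{1+\log M}$ states and sets $R(\tau)\subseteq V$ for $\tau\in\Sigma$, depending only on $V$ and the graph of $\Phi$, with the following property. Fix any assignment of positive probability to some variables outside $V$. Then the conditional distribution of $X_V$ is generated by a Markov chain on $\Sigma$. The chain starts in a fixed state with $R=V$, and each step removes one variable from $R$ and outputs its value.
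\end{lemma}

\paragraph{Fractional Partitions}
A \emph{fractional partition} of a graph is a family of numbers $y_{u\alpha}\ge0$, indexed by vertices $u$ and parts $\alpha$, such that $\sum_\alpha y_{u\alpha}\le1$ for every $u$. Its \emph{load} is $\max_\alpha\sum_u y_{u\alpha}$. Its \emph{value} is
\[
\val(y)=\E_{e=(u,u')}\sum_\alpha y_{u\alpha}y_{u'\alpha},
\]
where $e$ is a uniform edge. For an ordinary partition, the load is the size of the largest part and the value is the fraction of uncut edges.

\section{Hardness of Learning}\label{sec:learning}
All our results follow from one reduction. Throughout, the input formula is assumed to be sufficiently long.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ and a deterministic algorithm with the following behavior. From a 3CNF formula $\varphi$ it computes an integer $N$ with $|\varphi|\le N\le\poly(|\varphi|)$. Given further integers $a\ge1$ and $1\le r\le\frac1{12}\log N$, it outputs in time $\poly(n)$ Boolean circuits that sample from and evaluate a distribution $P$ on $n=N^{\Theta(ar^2)}$ bits, such that:
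\begin{enumerate}
\item If $\varphi$ is satisfiable, some deterministic tree PC $\Psi$ of depth $O(r)$ and size at most $n^{1+1/a}$ has $\Loss_P(\Psi)\le C2^{-cr}$.
\item If $\varphi$ is unsatisfiable, every PC $\Phi$ of size at most $2^{N^{1/5}}$ has $\CLoss_P(\Phi)\ge1-C2^{-cr}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{inf1} is the case $a=\lceil1/\eta\rceil$ and $r=O(\log(1/\eta))$. To state the consequences for algorithms, define an \emph{$(\eta,s)$-weak learner} as follows. It receives samples from an arbitrary distribution $P$ on $\{0,1\}^n$. Whenever some deterministic tree PC of size at most $s$ has loss at most $\eta$, it must output, with probability at least $3/4$, a PC of loss at most $1-\eta$. The output may have any shape and size.

\begin{corollary}\label{cor:learn}
\begin{enumerate}
\item Fix $\eta\in(0,1/2)$. If an $(\eta,n^{1+\eta})$-weak learner runs in polynomial time, then $\mathsf{NP}=\mathsf{RP}$. If one runs in time $2^{n^{o(1)}}$, then 3SAT has a randomized algorithm with running time $2^{|\varphi|^{o(1)}}$.
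\item There is a constant $c'>0$ such that, for $\eta=2^{-c'(\log n)^{1/3}}$, a quasi-polynomial-time $(\eta,n^2)$-weak learner gives randomized quasi-polynomial algorithms for all of NP.
\end{enumerate}
Both statements hold even if the learner is given a sampler and an evaluator for $P$.
\end{corollary}

\begin{proof}
For the first statement, take $a=\lceil1/\eta\rceil$ and a constant $r$ with $C2^{-cr}\le\eta/2$. Then $n=\poly(N)$. For the second, take $a=1$ and $r=\lfloor\frac1{12}\log N\rfloor$. Then $\log n=\Theta(\log^3N)$, and $C2^{-cr}\le\eta/2$ if $c'$ is small enough. In both cases the time bound of the learner is $2^{N^{o(1)}}$.

Run the learner on $P$ for that long, and reject unless its output is a valid PC. Estimate the clipped loss of the output within $\eta/5$, with confidence $0.99$, from $O(\eta^{-2})$ fresh samples. Accept if the estimate is below $1-3\eta/4$. If $\varphi$ is satisfiable, the clipped loss is at most $1-\eta$ with probability at least $3/4$. If not, it is at least $1-\eta/2$, since the output has size at most $2^{N^{1/5}}$.
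\end{proof}

The starting point of the reduction is a graph problem with a small gap. It is important that the parts have constant size in the first case and may be polynomially large in the second. The proof is in Appendix~\ref{app:graph}.

\begin{lemma}\label{lem:graph}
There are constants $k$, $d$, $\gamma\in(0,1)$ and a polynomial-time algorithm that maps a 3CNF formula $\varphi$ to a $d$-regular graph $G$ on $N\ge|\varphi|$ vertices and a rational number $p\in[\gamma,1]$. Both $N$ and $d$ are powers of two, and:
\begin{enumerate}
\item If $\varphi$ is satisfiable, $G$ has a partition $\Pi$ into parts of size at most $k$ with value at least $p$.
\item If $\varphi$ is unsatisfiable, every fractional partition of load at most $\sqrt N$ has value at most $p-\gamma$.
\end{enumerate}
\end{lemma}

\subsection{Construction of the Distribution $P$}
Let $m=dN/2$ be the number of edges of $G$, and set
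\[
\theta=\frac\gamma4,\qquad t=N^{r+6},\qquad \kappa=2^{\lceil r(1-p+\gamma/2)\rceil},\qquad M=m^rNt\kappa,\qquad b=M^{3k(r+1)a}.
\]
The number $M$ is a power of two, and $M=N^{\Theta(r)}$. In particular, $\log M=O(\log^2N)$. We will prove Theorem~\ref{thm:main} with $c=\theta^2$. The \emph{tokens} are the elements of the field $\mathbb F_M$, written as bit strings.

\paragraph{Sites}
For $1\le j\le r+1$, a \emph{context} of level $j$ is a sequence $\mathbf e$ of $j-1$ edges of $G$. The edges need not be adjacent. A \emph{site} of level $j$ is a pair $\sigma=(\mathbf e,u)$ of such a context and a vertex. Every site receives an independent, uniformly random affine function $h_\sigma:\mathbb F_M\to\mathbb F_M$. There are $M^2$ such functions, and the values of a random one are uniform and pairwise independent.

\paragraph{Routing}
A token $z$ starts at the level-one site whose vertex is given by the first $\log N$ bits of $z$. At a site $\sigma=(\mathbf e,u)$ of level $j\le r$, the first $\log(dN)$ bits of $h_\sigma(z)$ specify a half-edge at $u$ and a vertex $v$. If the half-edge belongs to the edge $e$, the token moves to the site $((\mathbf e,e),v)$. At a site of level $r+1$, the first $\log t$ bits of $h_\sigma(z)$ are the token's \emph{label}.

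Tokens with the same final site and the same label form a \emph{group}. There are $M/\kappa$ possible groups. For a set $B$ of tokens, $g(B)$ denotes the number of groups that meet $B$.

\paragraph{Variables}
Each token $z$ owns $b$ \emph{data bits} $X_{z,1},\dots,X_{z,b}$. Every group draws an independent uniform string of $b$ bits, and each of its tokens takes that string as its data. Each token also owns $2(r+1)\log M$ \emph{tag bits}, which list the hash functions of the sites that it visits. This defines $P$ on
\[
n=M\big(b+2(r+1)\log M\big)\le(1+1/N)\,Mb
\]
variables, and $n=N^{\Theta(ar^2)}$.

Sampling from $P$ takes time $\poly(n)$. To evaluate $P(x)$, follow the routes described by the tags. Check that tokens at a common site report the same function, and that tokens in a common group have the same data. If a check fails, then $P(x)=0$. Otherwise $P(x)=M^{-2\nu}2^{-b\nu'}$, where $\nu$ counts the occupied sites and $\nu'$ counts the nonempty groups.

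\subsection{Construction of the Small Tree}
Suppose that $\varphi$ is satisfiable, and let $\Pi$ be the partition from Lemma~\ref{lem:graph}. Algorithm~\ref{alg:tree} splits the tokens according to $\Pi$, branches on the few hash functions that one part needs, and repeats. Let $\Psi$ be its output for $j=1$, the empty context, and the set of all tokens.

\begin{algorithm}[tb]
\caption{$\textsc{Tree}(j,\mathbf e,A)$}\label{alg:tree}
\KwData{A context $\mathbf e$ of level $j$ and a nonempty set $A$ of tokens in it, whose sites are determined by the choices made so far}
\KwResult{A tree PC on the variables owned by $A$}
\For{every part $\pi\in\Pi$ that contains the current vertex of a token in $A$}{
Let $A_\pi$ be the set of tokens in $A$ whose current vertex lies in $\pi$\;
Create a sum node with uniform weights, with one child for each choice of hash functions at the sites occupied by $A_\pi$\;
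\eIf{$j\le r$}{
Make each child the product of $\textsc{Tree}(j+1,(\mathbf e,e),A_{\pi,e})$ over the nonempty sets $A_{\pi,e}$ of tokens in $A_\pi$ that take the edge $e$\;
}{
Divide $A_\pi$ into \emph{cells} according to site and label, and make each child the product of the circuits~\eqref{eq:cell} over its cells\;
}}
\Return the product of the sum nodes\;
\end{algorithm}

The circuit for a cell $Z$ is
\begin{equation}\label{eq:cell}
\big[\text{the tags of $Z$ agree with the choices made above}\big]\cdot
\prod_{i=1}^b\Big(\tfrac12\prod_{z\in Z}[X_{z,i}=0]+\tfrac12\prod_{z\in Z}[X_{z,i}=1]\Big),
\end{equation}
where the first factor is a product of leaves.

\begin{proposition}\label{prop:yes}
The circuit $\Psi$ is a deterministic tree PC of depth $O(r)$ and size at most $n^{1+1/a}$, and $\Loss_P(\Psi)=O(2^{-\theta^2r})$.
\end{proposition}

\begin{proof}
Smoothness, decomposability and the depth bound are immediate. Two choices of hash functions at a sum node differ at an occupied site, so they force different tags on some token. The sums in~\eqref{eq:cell} also have children with disjoint supports. Hence $\Psi$ is deterministic. A sum node has at most $M^{2k}$ children, so each variable lies in the scope of $O(rM^{2k(r+1)})$ nodes. The size is therefore at most $nM^{3k(r+1)}\le n^{1+1/a}$.

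For a sample $X$, select at every branching the child given by the true hash functions. There are at most $(r+1)M$ such branchings, and each resulting cell lies inside one group. If $\Gamma$ is the number of these cells, then
\[
-\log\Psi(X)\le b\,\Gamma+2k(r+1)M\log M\le b\,\Gamma+n/N.
\]

A cell is determined by its group and by the parts chosen at levels $1,\dots,r$. The group determines the edges $e_1,\dots,e_r$. The part at level $j$ contains an endpoint of $e_j$, so it has two possible values if $\Pi$ cuts $e_j$, and one otherwise. Consequently, the number of cells with at most $r(1-p+\theta)$ cut edges is at most $(M/\kappa)\,2^{r(1-p+\theta)}\le2^{-\theta r}M$.

The other cells are no more numerous than their tokens. For a uniform token and random hash functions, $e_1,\dots,e_r$ are independent uniform edges. By Hoeffding's inequality, the expected number of these tokens is at most $e^{-2\theta^2r}M$. Thus $\E\Gamma\le2\cdot2^{-\theta^2r}M$. Since $Mb\le n$ and $1/N\le2^{-r}$, the claim follows.
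\end{proof}

\subsection{A Lower Bound for All DAGs}
Now suppose that $\varphi$ is unsatisfiable, and put $\Lambda=N^{1/4}$. By Lemma~\ref{lem:sampler}, a PC outputs its variables in a random order whose intervals come from a small family. The next lemma says that no such order keeps the groups together, even if the order is chosen after seeing all the hash functions. It is the main technical step, and its proof is in Appendix~\ref{app:order}.

\begin{lemma}\label{lem:order}
Suppose that $\varphi$ is unsatisfiable. Let $\mathcal F$ be a fixed family of at most $2^\Lambda$ sets of tokens. With probability at least $1-1/N$ over the hash functions, the following holds. Every ordering of the tokens whose intervals all belong to $\mathcal F$ can be cut into at most $M/N^6$ intervals $B_1,B_2,\dots$ such that
\[
\sum_l g(B_l)\ge\big(1-C_0\,2^{-\theta^2r}\big)M,
\]
where $C_0$ is an absolute constant.
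\end{lemma}

\begin{proposition}\label{prop:no}
If $\varphi$ is unsatisfiable, every PC $\Phi$ of size at most $2^{N^{1/5}}$ has $\CLoss_P(\Phi)\ge1-O(2^{-\theta^2r})$.
\end{proposition}

\begin{proof}
Write $X^{(i)}=(X_{z,i})_z$ and $\ell_i=-\log\Phi(X^{(i)}\mid X^{(1)},\dots,X^{(i-1)})$. Set $\ell_i=\infty$ if the condition has probability zero under $\Phi$. Marginalizing the tags and applying the chain rule gives $-\log\Phi(X)\ge\sum_{i=1}^b\ell_i$, and each $\ell_i$ is non-negative.

Fix $i$. Apply Lemma~\ref{lem:sampler} to the variables $X^{(i)}$, which we identify with the tokens. Since $\log M=O(\log^2N)$, we have $|\Sigma|^2\le2^{\Lambda/2}$. The family $\mathcal F=\{R(\tau)\setminus R(\tau'):\tau,\tau'\in\Sigma\}$ does not depend on the sample. Fix hash functions for which the conclusion of Lemma~\ref{lem:order} holds, and fix $X^{(1)},\dots,X^{(i-1)}$, which we may assume to have positive probability under $\Phi$. This fixes the Markov chain. Under $P$, the vector $X^{(i)}$ still assigns independent uniform bits to the groups.

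For states $\tau,\tau'$ let $B=R(\tau)\setminus R(\tau')$. Let $\rho_{\tau\tau'}(x_B)$ be the probability that the chain, started in $\tau$, reaches $\tau'$ and outputs $x_B$ on the way. These numbers sum to at most one, and $X^{(i)}_B$ is uniform on $2^{g(B)}$ strings. Hence $\E\,\rho_{\tau\tau'}(X_B^{(i)})\le2^{-g(B)}$. By Markov's inequality and a union bound, except with probability $2^{-\Lambda/2}\le1/N$,
\begin{equation}\label{eq:segments}
\rho_{\tau\tau'}(X_B^{(i)})\le2^{\Lambda-g(B)}\qquad\text{for all }\tau,\tau'.
\end{equation}

Every run of the chain orders the tokens, and all intervals of this order lie in $\mathcal F$. Cut the order as in Lemma~\ref{lem:order}, and record the state at the end of each interval. There are at most $(|\Sigma|+1)^{M/N^6}\le2^{\Lambda M/N^6}$ possible records. The probability that the chain passes through a given record and outputs $X^{(i)}$ is a product of terms $\rho_{\tau\tau'}$. Summing over the records and using~\eqref{eq:segments}, we obtain
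\[
\ell_i\ge\big(1-C_02^{-\theta^2r}\big)M-2\Lambda M/N^6=\big(1-O(2^{-\theta^2r})\big)M.
\]
This holds with probability at least $1-2/N$ over $X\sim P$. Finally, $\min\{n,\sum_i\ell_i\}\ge\sum_i\min\{M,\ell_i\}$. Taking expectations and using $n\le(1+1/N)Mb$ proves the claim.
\end{proof}

Propositions~\ref{prop:yes} and~\ref{prop:no} together prove Theorem~\ref{thm:main}.

\section{Hardness of Compression}\label{sec:compression}
We now replace the sampler by an explicit circuit. The empirical distribution of $L$ points in $\{0,1\}^n$ is computed by a tree PC of depth two and size $\Theta(Ln)$, with one product node for each point. We call such a circuit an \emph{empirical tree}.

\begin{theorem}\label{thm:compress}
Fix $\eta\in(0,1/2)$. Given an empirical tree $T$, it is NP-hard under randomized polynomial-time reductions to distinguish between these cases:
\begin{enumerate}
\item Some deterministic tree PC $\Psi$ of constant depth and size at most $|T|^\eta$ has $\Loss_T(\Psi)\le\eta$.
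\item Every PC $\Phi$ of size at most $|T|^{1-\eta}$ has $\Loss_T(\Phi)\ge\CLoss_T(\Phi)\ge1-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $a=1$ and a constant $r$ such that $C2^{-cr}\le\eta/10$. Let $T$ be the empirical tree of $L=n^{\lceil4/\eta\rceil}$ independent samples from $P$. Then $|T|^\eta\ge n^4$. The integer $S=\lfloor|T|^{1-\eta}\rfloor$ satisfies $n\le S=O(L/n^3)$, and it is polynomial in $N$.

If $\varphi$ is satisfiable, the tree $\Psi$ has size at most $n^2$. By Markov's inequality, $\Loss_T(\Psi)\le\eta$ with probability at least $9/10$.

Suppose that $\varphi$ is unsatisfiable. Given a PC $\Phi$ of size at most $S$, define $\Phi'$ by replacing the weights $w_i$ at each sum node with
\[
w_i'=\frac{\lceil S^2w_i\rceil}{\sum_j\lceil S^2w_j\rceil}\ge\frac{w_i}{1+1/S}.
\]
Expand $\Phi(x)$ as a sum over the ways of selecting one child at each sum node that is reached. By decomposability, each term uses each node at most once. Hence $\Phi'(x)\ge\Phi(x)/e$ for all $x$.

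There are only $2^{O(S\log S)}$ rounded circuits $\Phi'$, and each has $\CLoss_P(\Phi')\ge1-\eta/10$. By Hoeffding's inequality, the probability that any of them has $\CLoss_T(\Phi')<1-\eta/2$ is at most $2^{O(S\log S)}e^{-\Omega(\eta^2L)}=o(1)$. Outside this event, every $\Phi$ of size at most $S$ satisfies $\CLoss_T(\Phi)\ge1-\eta/2-(\log e)/n\ge1-\eta$.
\end{proof}

The trees in this reduction have entropy at most $\log L=O(\log n)$. The theorem therefore remains true if the loss is replaced by $\mathrm{KL}(T\|\Phi)/n$.

\section{Conclusion}
Restricting a PC to a tree costs at most a quasi-polynomial factor in size~\cite{yinzhao}. We have shown that, for arbitrary data and under standard complexity assumptions, the need to find the circuit costs much more. An efficient learner may be unable to improve noticeably on the uniform distribution although a tree of nearly linear size has almost no loss. Neither allowing DAGs as outputs nor compressing an intermediate tree avoids this. Guarantees for structure learning therefore need an assumption stronger than a good fit per variable.

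Two extensions remain. Our smallest value of $\eta$ is $2^{-\Theta((\log n)^{1/3})}$, and we do not know whether hardness persists at $\eta=n^{-\Omega(1)}$. Also, Lemma~\ref{lem:sampler} uses non-negative weights, so our results do not cover learners that output circuits with subtraction.

\appendix
\section{Missing Proofs in Sections 2 and 3}

\subsection{Proof of Lemma~\ref{lem:sampler}}\label{app:sampler}
Replace products of more than two children by binary products, which leaves at most $S$ nodes. Delete the nodes whose scope misses $V$, and intersect the other scopes with $V$. The resulting graph does not depend on the assignment.

To condition, substitute the given values into the leaves of the assigned variables, and substitute $1$ into all other leaves outside $V$. Each deleted node becomes a non-negative constant. Normalize the function at every remaining node of nonzero total mass. A product node then computes the product of the distributions of its remaining children. A sum node computes a mixture of the distributions of its children, in which children of mass zero have weight zero. The root computes the required conditional distribution.

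Sample from it with a stack that initially holds the root. Repeatedly pop the top node and proceed as follows.
\begin{itemize}
\item For a sum node, push a child drawn according to the mixture weights.
\item For a product node, push its children, with the smaller scope on top. Break ties by a fixed rule.
\item For a leaf, output the value of its variable.
\end{itemize}
A state is the content of the stack, initially or just after an output, and $R$ is the union of the scopes on the stack.

These scopes are disjoint and nonempty. Every operation preserves the property that each scope is at least as large as the union of the scopes above it. A stack of height $h$ therefore holds at least $2^{h-1}$ variables, so $h\le1+\log M$. Let $\Sigma$ be the set of all stacks of at most this height. \qed

\subsection{Proof of Lemma~\ref{lem:graph}}\label{app:graph}
We use two published results.

\emph{Gap exact cover} (Petrank's theorem on bounded three-dimensional matching~\cite{petrank}). There are constants $f\ge3$ and $\zeta\in(0,1)$ and a polynomial-time reduction from 3SAT to families $\mathcal W_0$ of three-element subsets of a set $U_0$, in which each element lies in at most $f$ sets. If $\varphi$ is satisfiable, some subfamily partitions $U_0$. Otherwise, every subfamily of disjoint sets misses at least $\zeta|U_0|$ elements.

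\emph{Expanders} (powers of the Margulis--Gabber--Galil graphs; see~\cite{hlw}). For every $\lambda>0$ there is a degree $D$ such that, for every perfect square $q$, one can build in time $\poly(q)$ a $D$-regular graph on $[q]$ whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. For a uniform walk $(\omega_1,\dots,\omega_f)$ in this graph, indices $j\ne j'$, and sets $H,H'\subseteq[q]$ of densities $h,h'$, the expander mixing lemma gives
\begin{equation}\label{eq:mix}\big|\Pr[\omega_j\in H,\ \omega_{j'}\in H']-hh'\big|\le\lambda\sqrt{hh'}.
\end{equation}

\paragraph{Step one: lifting the set system.}
Put $\varepsilon=\zeta/(48f^2)$ and $\lambda=\varepsilon\zeta/(192f^3)$, and let $q=(|U_0|+|\varphi|)^2$. Let $\Omega$ be the set of the $qD^{f-1}$ walks, and let $U=U_0\times\Omega$. For $w\in\mathcal W_0$ and $i\in[q]$, the set $(w,i)$ consists of the pairs $(o,\omega)$ such that, for some $j$, the set $w$ is the $j$th set containing $o$ and $\omega_j=i$. Call this family $\mathcal W$. Its sets have size $k=3D^{f-1}$, and each element lies in at most $f$ of them. In particular, $k|\mathcal W|\le f|U|$.

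If $\varphi$ is satisfiable, the copies of the sets in an exact cover partition $U$. We need two further properties.

\emph{(a) Suppose that $\varphi$ is unsatisfiable. Let $\mathcal X\subseteq\mathcal W$, and let $\chi(u)$ count the members of $\mathcal X$ that contain $u$. Then $\E_{u\in U}|1-\chi(u)|\ge\zeta/(4f)$.}

First consider a subfamily of $\mathcal W_0$, with counts $\chi_0$. It becomes disjoint after deleting at most $\sum_o(\chi_0(o)-1)_+$ sets, and it then misses at most $3\sum_o|1-\chi_0(o)|$ elements. Thus $\E_o(1-\chi_0(o))^2\ge\E_o|1-\chi_0(o)|\ge\zeta/3$.

Now include each $w\in\mathcal W_0$ independently, with probability equal to the fraction of its copies that lie in $\mathcal X$. Expanding the squares and applying~\eqref{eq:mix} to the cross terms gives $\E_u(1-\chi(u))^2\ge\zeta/3-f^2\lambda\ge\zeta/4$. Property (a) follows because $|1-\chi(u)|\le f$.

\emph{(b) Let $\mathcal H\subseteq\mathcal W$ have at most $\lambda q$ members. Then there are at most $2\lambda fk|\mathcal H|$ pairs $(u,w)$ such that $u\in w\in\mathcal H$ and $u$ lies in a second member of $\mathcal H$.}

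Let $h_{oj}\le\lambda$ be the fraction of the copies of the $j$th set containing $o$ that lie in $\mathcal H$. By~\eqref{eq:mix}, the number of pairs is at most
\[
|\Omega|\sum_o\sum_{j\ne j'}\lambda(h_{oj}+h_{oj'})\le2\lambda f\,|\Omega|\sum_{o,j}h_{oj}=2\lambda fk|\mathcal H|.
\]

\paragraph{Step two: the graph.}
Take the vertex set $U$. For every $w\in\mathcal W$, add one edge for each of the $k^2$ ordered pairs in $w\times w$. All degrees are now even and at most $2kf$. Let $d$ be the least power of two that is at least $2kf$. Add isolated vertices until their total number $N<2|U|$ is a power of two, and add \emph{padding loops} until every degree is $d$.

Let $m=dN/2$, let $p_0$ be the fraction of edges that are padding loops, and put $p=p_0+k|U|/m$. Note that $k|U|/m\ge1/(4f)$. We may assume that every element of $U_0$ lies in some set, since an instance with an uncovered element can be replaced by a fixed negative instance, decreasing $\zeta$ if necessary. Then $|U|\le k|\mathcal W|$, so $p\le1$.

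An exact cover of $U$, together with singletons for the added vertices, has value at least $p$. This proves the first part of the lemma.

\paragraph{Step three: the unsatisfiable case.}
Let $y$ have load at most $\sqrt N$, and let $\bar y_{w\alpha}$ be the average of $y_{u\alpha}$ over $u\in w$. For numbers indexed by $\mathcal W$, write $\langle v_w\rangle=\frac{k}{|U|}\sum_wv_w$, so that $\langle1\rangle\le f$. Then
\begin{equation}\label{eq:val}
\val(y)\le p_0+\frac{k|U|}{m}\Big\langle\sum_\alpha\bar y_{w\alpha}^2\Big\rangle.
\end{equation}

Let $\mathcal H_\alpha=\{w:\bar y_{w\alpha}\ge\varepsilon\}$. Since $N=O(q^{3/2})$, we have $|\mathcal H_\alpha|\le f\sqrt N/\varepsilon\le\lambda q$ for long formulas. Also $\sum_\alpha|\mathcal H_\alpha|\le|\mathcal W|/\varepsilon$. Put $s_w=\sum_{\alpha:\,w\in\mathcal H_\alpha}\bar y_{w\alpha}\le1$, so that $\sum_\alpha\bar y_{w\alpha}^2\le\varepsilon+s_w^2$.

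For $u\in w$, let $x_{uw}$ be the sum of $y_{u\alpha}$ over those $\alpha$ for which $w$ is the \emph{only} member of $\mathcal H_\alpha$ containing $u$. Then $\sum_{w\ni u}x_{uw}\le1$. Let $\bar x_w\le s_w$ be the average of $x_{uw}$ over $u\in w$. Property (b) gives $\langle s_w-\bar x_w\rangle\le2\lambda f^2/\varepsilon$. Therefore
\begin{equation}\label{eq:squares}
\Big\langle\sum_\alpha\bar y_{w\alpha}^2\Big\rangle\le\langle\bar x_w^2\rangle+\varepsilon f+\frac{4\lambda f^2}{\varepsilon}=\langle\bar x_w^2\rangle+\frac{\zeta}{24f}.
\end{equation}

Write $\upsilon=1-\langle\bar x_w^2\rangle$ and $\mathcal X=\{w:\bar x_w>1/2\}$. Since $\langle\bar x_w^2\rangle\le\langle\bar x_w\rangle\le1$,
\begin{gather*}
\E_u\Big(1-\sum_{w\ni u}x_{uw}\Big)=1-\langle\bar x_w\rangle\le\upsilon,\\
\E_u\sum_{w\ni u}\big|x_{uw}-[w\in\mathcal X]\big|=\big\langle\min\{\bar x_w,1-\bar x_w\}\big\rangle\le2\big\langle\bar x_w(1-\bar x_w)\big\rangle\le2\upsilon.
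\end{gather*}
Hence $\E_u|1-\chi(u)|\le3\upsilon$, and property (a) gives $\upsilon\ge\zeta/(12f)$. By~\eqref{eq:val} and~\eqref{eq:squares}, $\val(y)\le p-\gamma$ with $\gamma=\zeta/(96f^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}
We first show that a set in $\mathcal F$ can be adapted to the hash functions of only a few sites. We then extract from the ordering a sequence of fractional partitions of $G$, and we show that their losses multiply.

When a set $A$ of tokens lies in one context, $A_u$ denotes its tokens at the vertex $u$ of that context.

\paragraph{Step one: concentration.}
For a set $Z$ of tokens at a site $\sigma$ of level $j$, we define a \emph{defect} $\df(Z)\in[0,2|Z|]$. If $j\le r$, put
\[
\df(Z)=\sum_o\Big|\,\big|\{z\in Z:z\text{ receives the outcome }o\}\big|-\frac{|Z|}{dN}\Big|,
\]
where $o$ ranges over the $dN$ pairs of a half-edge and a next vertex. If $j=r+1$, put $\df(Z)=|Z|-g(Z)$.

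For fixed $Z$, the defect depends only on $h_\sigma$. By pairwise independence, each count above has variance at most $|Z|/(dN)$, and two tokens share a label with probability $1/t$. Thus $\E\df(Z)\le\mu_j(|Z|)$, where
\[
\mu_j(x)=\sqrt{dNx}\quad(j\le r),\qquad \mu_{r+1}(x)=x\min\{1,x/t\}.
\]

Fix $F\in\mathcal F$, a context of level $j$, and an integer $s\in[M]$. Let $Y$ be the set of tokens in $F$ that enter this context. Condition on all hash functions of earlier levels. The sets $Y_u$ are then fixed, and their defects are independent. Independent variables $\xi_u\in[0,1]$ satisfy $\E\exp(\sum\xi_u)\le\exp(2\sum\E\xi_u)$. We apply this to the defects divided by $4s/N$. By Markov's inequality, except with probability $e^{-\Lambda}$,
\begin{equation}\label{eq:conc}
\sum_{u:\,|Y_u|\le2s/N}\df(Y_u)\le2\sum_{u:\,|Y_u|\le2s/N}\mu_j(|Y_u|)+\frac{4s\Lambda}{N}.
\end{equation}
There are at most $M$ contexts in total, and $2^\Lambda M^2e^{-\Lambda}\le1/N$. So with probability at least $1-1/N$, inequality~\eqref{eq:conc} holds for all choices of $F$, the context and $s$. Fix such hash functions, and fix an ordering whose intervals lie in $\mathcal F$. The rest of the proof is deterministic.

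\paragraph{Step two: bins and pieces.}
Let $K=2\lceil\sqrt N\rceil\le3\sqrt N$. The only \emph{bin} of level one is the set of all tokens. Cut each bin $A$ of level $j\le r+1$, along the ordering, into $K$ consecutive \emph{pieces} of size at most $\lceil|A|/K\rceil$. If $j\le r$, then for each piece $Y$ and each edge $e$, the set $Y^e$ of tokens in $Y$ that take the edge $e$ is a bin of level $j+1$. Bins and pieces may be empty.

By induction, every nonempty bin or piece is the intersection of an interval of the ordering with a context. Hence~\eqref{eq:conc} applies to every piece. The pieces of each level partition the tokens, and their number is at most
\begin{equation}\label{eq:count}
K(Km)^r\le N^{r+1}m^r\le M/N^6.
\end{equation}

Define the total imbalance and the total defect of level $j$ by
\[
\Delta_j=\sum_{\text{bins }A}\sum_u\Big||A_u|-\frac{|A|}N\Big|,\qquad F_j=\sum_{\text{pieces }Y}\sum_u\df(Y_u).
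\]
Then $\Delta_1=0$. The sets $A_u$ with $|A_u|>2|A|/N$ hold at most $2\sum_{A,u}(|A_u|-|A|/N)_+=\Delta_j$ tokens altogether. Apply~\eqref{eq:conc} with $s=|A|$ to each piece $Y$ of each nonempty bin $A$. Every omitted set $Y_u$ lies in one of these large sets $A_u$, so
\begin{equation}\label{eq:defect}
F_j\le2\Delta_j+2\sum_{A}\ \sum_{Y\text{ piece of }A}\ \sum_{u:\,|Y_u|\le2|A|/N}\mu_j(|Y_u|)+12N^{-1/4}M.
\end{equation}

Let $j\le r$. By~\eqref{eq:count} there are at most $M/N^5$ pairs $(Y,u)$. By Cauchy--Schwarz, the triple sum in~\eqref{eq:defect} is at most $\sqrt{dN\cdot M\cdot M/N^5}\le M/N$. Writing $\xi=14N^{-1/4}M$, we get $F_j\le2\Delta_j+\xi$.

Next, consider a bin $Y^e$ with $e=(u,u')$. If both defects were zero, it would have $(|Y_u|+|Y_{u'}|)/(dN)$ tokens at every vertex. The deviations from these numbers, summed over all bins and vertices of level $j+1$, are at most $F_j$. Consequently,
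\begin{equation}\label{eq:next}
\sum_Y\sum_{e=(u,u')}\Big||Y^e|-\frac{|Y_u|+|Y_{u'}|}d\Big|\le F_j
\qquad\text{and}\qquad
\Delta_{j+1}\le2F_j.
\end{equation}
Solving the recurrence $\Delta_{j+1}\le4\Delta_j+2\xi$ from $\Delta_1=0$ gives
\begin{equation}\label{eq:errors}
\Delta_j\le4^{j-1}\xi\quad(j\le r+1),\qquad F_j\le3\cdot4^{j-1}\xi\quad(j\le r).
\end{equation}
Since $r\le\frac1{12}\log N$, we also have $4^r\xi\le14\cdot2^{-r}M$.

\paragraph{Step three: each bin gives a fractional partition.}
For a nonempty bin $A$ of level $j\le r$ and its pieces $Y$, put
\[
y_{uY}=\frac{|Y_u|}{\max\{|A_u|,\ |A|/N\}}.
\]
For an empty bin put $y=0$. This is a fractional partition of $G$. Its load is at most $2N/K\le\sqrt N$ if $|A|\ge K$, and at most $1$ otherwise. Lemma~\ref{lem:graph} therefore gives $\val(y)\le p-\gamma$.

For $x,x'\in[0,1]$, Jensen's inequality applied to two independent Bernoulli variables with these means gives
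\[
\Big(\frac{x+x'}2\Big)^{1+\theta}\le2^{-\theta}\,\frac{x+x'}2+(1-2^{-\theta})\,xx'.
\]
Summing over the pieces and averaging over the edges, we find
\begin{equation}\label{eq:beta}
\E_{e=(u,u')}\sum_Y\Big(\frac{y_{uY}+y_{u'Y}}2\Big)^{1+\theta}
\le\beta:=2^{-\theta}+(1-2^{-\theta})(p-\gamma)\le2^{-\theta(1-p+\gamma)+\theta^2}.
\end{equation}
The last step is Hoeffding's lemma, since $\beta=\E\,2^{-\theta J}$ for a Bernoulli variable $J$ with mean $1-p+\gamma$.

\paragraph{Step four: the losses multiply.}
We assign an ideal size $w(A)$ to each bin. The bin of level one has $w=M$. For a piece $Y$ of $A$ and an edge $e=(u,u')$, put
\[
w(Y^e)=w(A)\,\frac{y_{uY}+y_{u'Y}}{2m}.
\]
Applying~\eqref{eq:beta} at each of the $r$ levels gives
\begin{equation}\label{eq:moment}
\sum_{A\text{ of level }r+1}w(A)^{1+\theta}\le M^{1+\theta}m^{-r\theta}\beta^r.
\end{equation}

Let $E_j=\sum_A\big|w(A)-|A|\big|$, summed over the bins of level $j$, so that $E_1=0$. We pass from $w(Y^e)$ to $|Y^e|$ in three moves, summing the changes over all bins of level $j+1$.
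\begin{enumerate}
\item Replace $w(A)$ by $|A|$. This costs at most $E_j$, because $\sum_{Y,e}(y_{uY}+y_{u'Y})/(2m)\le1$ for each $A$.
\item Replace $(|A|/N)\,y_{uY}$ by $|Y_u|$ at both endpoints. Since $2m=dN$, the result is $(|Y_u|+|Y_{u'}|)/d$. Each vertex has $d$ half-edges, so this costs $\sum_{A,u}(|A_u|-|A|/N)_+\le\Delta_j$.
\item Replace the result by $|Y^e|$. By~\eqref{eq:next}, this costs at most $F_j$.
\end{enumerate}
Thus $E_{j+1}\le E_j+\Delta_j+F_j$, and~\eqref{eq:errors} gives $E_{r+1}\le2\cdot4^r\xi=O(2^{-r}M)$.

\paragraph{Step five: counting groups.}
Let $\psi(x)=x\min\{1,2x/(Nt)\}$. For $j=r+1$, the triple sum in~\eqref{eq:defect} is at most $\sum_A\psi(|A|)$. The function $\psi$ is $2$-Lipschitz and satisfies $\psi(x)\le x\,(2x/(Nt))^\theta$. By~\eqref{eq:moment} and $M=m^rNt\kappa$,
\[
\sum_A\psi(|A|)\le2E_{r+1}+\sum_A\psi(w(A))\le2E_{r+1}+(2\kappa)^\theta\beta^rM.
\]
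The choice of $\kappa$, together with~\eqref{eq:beta} and $\theta=\gamma/4$, gives
\[
(2\kappa)^\theta\beta^r\le4\cdot2^{-r\theta\gamma/2+r\theta^2}=4\cdot2^{-\theta^2r}.
\]
Substituting into~\eqref{eq:defect} and using~\eqref{eq:errors}, we obtain $F_{r+1}\le C_02^{-\theta^2r}M$ for an absolute constant $C_0$. In other words, the pieces of level $r+1$ satisfy
\[
\sum_Yg(Y)\ge\big(1-C_02^{-\theta^2r}\big)M.
\]

Finally, cut the ordering just before the first token of each nonempty piece of level $r+1$. By~\eqref{eq:count}, this gives at most $M/N^6$ intervals $B_l$. Within one context, the pieces are consecutive runs of that context's tokens. So the intersection of any $B_l$ with a context lies inside a single piece. Every group lies in one context, and therefore meets at least as many intervals as pieces. Hence $\sum_lg(B_l)\ge\sum_Yg(Y)$, which completes the proof. \qed

\end{document}
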